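\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Tmin}{\underline T}
\newcommand{\Tmax}{\overline T}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{An Elementary Proof of the Two-Stage Rate\\ for Group-Specific Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

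\begin{abstract}
How much approximation theory is needed to analyze a pooled diffusion score
corrected by a group offset? Yang and Madrid Padilla derive the convergence
rate of this two-stage estimator from two long network constructions, one for
Besov scores and one for hierarchical compositions. We prove their theorem,
for the same estimator and network classes, using neither. Conditional
Jensen's inequality turns any $L^2$ approximation of the pooled density, even
a signed one, into a score approximation at all noise levels. For the offset,
a trigonometric polynomial is evaluated as a bilinear form by one dense layer.
The only approximation theorems we quote are Jackson's theorem and the
B-spline expansion of Besov functions. The proof also shows that the
assumptions of boundary smoothness and of a minimum target sample size can be
dropped.
\end{abstract}

\section{Introduction}

A diffusion model generates data from an estimate of the score, the gradient
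of the log-density of noised observations. This estimate is usually fitted by
denoising~\citep{vincent2011}. When the data come from several related groups,
one can fit the score of the whole population from $n$ observations and then
fit an additive correction from $n_\ell$ observations of a target group.
The main result of \citet[Theorem~2]{yang2026} bounds the integrated squared
error of this procedure, up to logarithms, by
\[
n^{-2s_0/(2s_0+d)}+n_\ell^{-\alpha_\Delta}.
\]
Here $s_0$ is the Besov smoothness of the pooled density, and $\alpha_\Delta$
reflects the compositional structure of the correction.

Most of the difficulty in their proof lies in two imported theorems. The first
is the score approximation of \citet[Theorem~3.1]{oko2023}. It uses different
constructions at small and large times, and it requires a density that is
$C^\infty$ near the boundary of its support. The second is the dense-network
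approximation of \citet[Theorem~2(a)]{kohler2021}, whose proof has to be
reopened to bound the network coefficients. An oracle inequality for a
truncated denoising loss then joins the two.

We replace all three components by short direct arguments.
Theorem~\ref{thm:oracle} is the oracle inequality,
Propositions~\ref{prop:offset}--\ref{prop:pooled} supply the approximants, and
Theorem~\ref{thm:main} is the resulting rate. The simplifications are as
follows.
\begin{itemize}[leftmargin=1.5em]
\item \textbf{One inequality for all times and locations.}
After division by the true noised density, the errors in an approximate noised
density and in its gradient are conditional expectations. Jensen's inequality
bounds both, and the clipping built into the estimator controls their
quotient. There is no division into time regimes, no boundary analysis, and no
need to keep the approximant positive or normalized.

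\item \textbf{Dense networks without localization.}
Writing each frequency with two digits in base $M$ expresses a trigonometric
polynomial with about $M^{2K}$ terms as a bilinear form in about $M^K$
features. One dense layer stores its coefficients. No grid cells, cell
selectors or boundary gates occur, and the coefficient bounds are immediate.

\item \textbf{An oracle inequality without truncation.}
The integrated loss of one observation is a squared Hilbert norm. The triangle
inequality gives its range, its variance and its Lipschitz constant at once.
\end{itemize}
Apart from textbook inequalities, the proof uses only the two classical facts
stated in Appendix~\ref{app:inputs}. Neither concerns networks or diffusions.

\section{Related work}

\paragraph{Two-stage transfer.}
The model, the estimator and the rate are due to \citet{yang2026}, who build
on the regression analysis of \citet{ren2026}. We keep their plan of
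conditioning on the pooled fit and comparing with that fit plus an approximate
offset.

\paragraph{Score approximation.}
Diffusing a spline approximation of the density is the idea of
\citet{oko2023}. For H\"older densities, \citet{fan2025} already avoid extra
smoothness at the boundary. The closest work to our pooled stage is
\citet{gao2026}. For H\"older densities of order greater than two, they pass to
a piecewise polynomial probability density that is bounded below, control the
integrated denoising error by a Kullback--Leibler divergence, and evaluate the
new denoiser at small noise through truncated Gaussian moments. They use a
second construction at larger noise. We evaluate the same kind of moments.
A Besov density can be discontinuous, however, and its spline approximant can
be negative, so our comparison is designed for signed functions. Comparisons
between scores with a floor on the denominator go back to empirical Bayes
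theory, where the Hellinger distance is used~\citep{jiang2009,wibisono2024}.

\paragraph{Network approximation.}
The building blocks in Appendix~\ref{app:blocks} are known, and we include
their proofs for completeness. They are the sawtooth multiplication of
\citet{yarotsky2017} in the wide form of \citet{lu2021}, truncated Taylor
series, and folding for the cosine~\citep{elbrachter2021}. Our splitting of
frequencies is the polynomial evaluation scheme of \citet{paterson1973}. It
takes the place of the nested spatial grids of \citet{kohler2021}.
\citet{nagler2026} obtains sharp dense-network rates with bounded coefficients
by bit extraction. We do not need that precision, since the theorem allows
logarithmic losses.

\paragraph{Oracle inequalities for denoising.}
Bounds on the variance of the denoising loss by the score risk appear in
\citet{holk2024}, \citet{yakovlev2025} and \citet{stephanovitch2025}, as well as
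in \citet{yang2026}. Deriving a fast rate from such a bound is
standard~\citep{barron1991}. For this step we claim only a shorter derivation.

\section{Methodology}

This section recalls the procedure of \citet{yang2026}. Throughout, $n\geq2$,
$\lambda=\log(en)$, and $|\cdot|$ is the Euclidean norm. Constants $C,c$ may
change between lines. They depend on the fixed model parameters, but not on
$n$, $n_\ell$, the confidence level $\delta$ or the overlap constant
$\bar\kappa$.

\subsection{Noised densities and their scores}

The pooled density on $\R^d$ is $p_0$ and the target-group density is
$p_{0,\ell}$. We observe two independent i.i.d.\ samples, of size $n$ from
$p_0$ and of size $n_\ell\leq n$ from $p_{0,\ell}$. Given a schedule
$0<\underline\beta\leq\beta_t\leq\overline\beta$, put
\[
m_t=\exp\Bigl(-\int_0^t\beta_u\dd u\Bigr),\qquad
\sigma_t^2=1-m_t^2,\qquad X_t=m_tX_0+\sigma_tZ,
\]
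where $Z\sim N(0,I_d)$ is independent of $X_0$. Time ranges over a window
satisfying, for fixed positive constants,
\begin{equation}
n^{-\kappa_0}\leq\Tmin\leq t_0,\qquad \Tmax\asymp\log n,\qquad
\Tmax-\Tmin\geq c_0.
\label{eq:window}
\end{equation}
Let $\varphi$ denote the standard Gaussian density. For an integrable function
$\phi$ of any sign, set
\[
P_t\phi(x)=\int\sigma_t^{-d}\varphi\Bigl(\frac{x-m_tu}{\sigma_t}\Bigr)\phi(u)\dd u.
\]
The noised densities are $p_t=P_tp_0$ and $p_{t,\ell}=P_tp_{0,\ell}$. Their
scores are $s(x,t)=\nabla\log p_t(x)$ and
$s_\ell(x,t)=\nabla\log p_{t,\ell}(x)$, and the offset is
$\Delta_\ell=s_\ell-s$.

Let $X_0\sim p_0$ and $\E|w(X_0)|<\infty$. Bayes' formula and differentiation
under the integral give
\begin{equation}
\frac{P_t(wp_0)}{p_t}(X_t)=\E[w(X_0)\mid X_t],\qquad
\frac{\nabla P_t(wp_0)}{p_t}(X_t)=-\frac{\E[w(X_0)Z\mid X_t]}{\sigma_t}.
\label{eq:bayes}
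\end{equation}
The case $w=1$ is the denoising identity $s(X_t,t)=\E[-Z/\sigma_t\mid X_t]$.

\subsection{The two-stage estimator}

For a field $f:\R^d\times[\Tmin,\Tmax]\to\R^d$, define
\[
\|f\|^2=\int_{\Tmin}^{\Tmax}\!\!\int|f(x,t)|^2p_t(x)\dd x\dd t,
\qquad \calR(f)=\|f-s\|^2.
\]
Using $p_{t,\ell}$ and $s_\ell$ instead gives $\|f\|_\ell$ and the target risk
$\calR_\ell(f)$. The denoising loss at an observation $x_0$ is
\[
D_f(x_0)=\int_{\Tmin}^{\Tmax}\E\bigl|f(m_tx_0+\sigma_tZ,t)+Z/\sigma_t\bigr|^2\dd t.
\]
Fix $a>0$, and let $C_n=\sqrt{2(a+2)\log n}$ and
$K_n(t)=\sqrt d\,C_n/\sigma_t$. Let $\Pi_t$ be the projection onto the ball of
radius $K_n(t)$ centered at zero, a $1$-Lipschitz map. We write
$(\Pi f)(x,t)=\Pi_t(f(x,t))$ and call $f$ \emph{clipped} if $f=\Pi f$. Since
$C_n\geq1$ and $c\min\{t,1\}\leq\sigma_t^2\leq1$, \eqref{eq:window} gives
\begin{equation}
K_n(t)\geq\sqrt d/\sigma_t\geq1,\qquad
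\Lambda:=\int_{\Tmin}^{\Tmax}K_n(t)^2\dd t\leq C\lambda^2.
\label{eq:Lambda}
\end{equation}

Stage~1 chooses $\widehat s$ to minimize the pooled-sample mean of $D_f$ over
$f\in\calF_n$. Stage~2 chooses $\widehat s_\ell$ to minimize the target-sample
mean of $D_f$ over $\{\Pi(\widehat s+g):g\in\calG_\ell\}$. Any measurable
choice of minimizers is allowed. The two classes are specified in
\eqref{eq:classes}.

\section{Theory}

We state the oracle inequality, then the rate, and then the approximation
results that connect them. Complete proofs are in the appendices.

\subsection{Error bound for a clipped class}

Let $\calN(\eta,\calF)$ be the covering number of $\calF$ at radius $\eta$ in
the norm $\sup_{x,t}|f(x,t)|$. The next result holds for every density $p_0$,
so it applies to both stages.

\begin{theorem}[Oracle inequality]
\label{thm:oracle}
Let $\calF$ be a class of clipped fields, and let $\widehat f\in\calF$ minimize
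the mean of $D_f$ over $m$ i.i.d.\ observations from $p_0$. For
$0<\delta\leq1/2$, with probability at least $1-\delta$,
\[
\calR(\widehat f)\leq3\inf_{f\in\calF}\calR(f)
+\frac{150\Lambda}{m}\log\frac{\calN(1/m,\calF)}{\delta}.
\]
\end{theorem}
\noindent\emph{Proof idea.} The noise $Z/\sigma_t$ is unbounded, but its norm
in $L^2(\varphi(z)\dd z\dd t)$ is at most $\sqrt\Lambda$. Working in that space
leaves nothing to truncate (Appendix~\ref{app:oracle}).

\subsection{Convergence rate}

For $q=u+\alpha$, with $u$ a nonnegative integer and $0<\alpha\leq1$, the
$C^q$ norm bounds all derivatives of orders $0,\dots,u$ and the
$\alpha$-H\"older seminorms of those of order $u$. Fix $C_R\geq\sqrt2$, which
covers the choice made by \citet{yang2026}, and set
\[
R_n=1+C_R\sqrt{\log n},\qquad Q_n=[-R_n,R_n]^d\times[\Tmin,\Tmax].
\]

\begin{definition}[Hierarchical composition]
Let $\mathcal P\subset(0,\infty)\times\mathbb N$ be finite and nonempty. The
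$\mathcal P$-compositions of depth zero are the coordinates of $(x,t)$. Those
of larger depth have the form $g(h_1,\dots,h_K)$, where the $h_i$ are
$\mathcal P$-compositions of smaller depth, $(q,K)\in\mathcal P$, and the
\emph{constituent} $g:\R^K\to\R$ has $C^q$ norm and Lipschitz constant at most
a fixed $C$.
\end{definition}

\begin{assumption}[Offset structure]
\label{as:offset}
On $Q_n$ we have $\Delta_\ell=a_nh$, where $1\leq a_n\leq C\lambda^c$ and the
$j$th coordinate of $h$ is zero or a $\mathcal P_j$-composition. The function
$h$ may depend on $n$, but the sets $\mathcal P_j$, the depths and the
constants do not.
\end{assumption}

\begin{assumption}[Pooled density, overlap and schedule]
\label{as:pooled}
The density $p_0$ vanishes outside $[-1,1]^d$. On this cube it is bounded below
by a positive constant and lies in a fixed ball of $B^{s_0}_{p,\theta}$, where
$0<p,\theta\leq\infty$ and $s_0>d(1/p-1/2)_+$. Moreover
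$p_{0,\ell}\leq\bar\kappa p_0$, and all derivatives of $\beta$ on $[0,\Tmax]$
are bounded by one constant.
\end{assumption}

The schedule condition is that of \citet[Assumption~2.5]{oko2023}, where the
constant is one, and \citet{yang2026} adopt it. Define
\[
\alpha_0=\frac{2s_0}{2s_0+d},\quad
\alpha_\Delta=\min_{j,\ (q,K)\in\mathcal P_j}\frac{2q}{2q+K},\quad
N=\lceil n^{1-\alpha_0}\rceil,\quad
N_*=\lceil n_\ell^{1-\alpha_\Delta}\rceil,
\]
where $j$ runs over the nonzero coordinates.

Let $\Phi(L,\nu,S,B)$ be the set of ReLU networks $\R^{d+1}\to\R^d$ with $L$
hidden layers of width $\nu$ and at most $S$ nonzero coefficients, all in
$[-B,B]$. Let $c_n$ be the coordinatewise clamp to $Q_n$. Let $\Gamma$ be the
clamp to $[-H_n,H_n]^d$, where $H_n$ bounds the coordinates of $\Delta_\ell$
on $Q_n$. The classes of \citet{yang2026} are
\begin{equation}
\begin{aligned}
\calF_n&=\{\Pi(f\circ c_n):f\in\Phi(L_0,\nu_0,S_0,B_0)\},\\
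\calG_\ell&=\{\Gamma\circ f\circ c_n:f\in\Phi(L_\Delta,\nu_\Delta,\infty,B_\Delta)\}.
\end{aligned}
\end{equation}
\addtocounter{equation}{-1}\refstepcounter{equation}\label{eq:classes}%
Coordinates declared to be zero are held at zero in $\calG_\ell$. With
sufficiently large fixed constants $C_L,C_\nu,C_S,C_B,c_\nu$, the budgets are
\begin{gather*}
L_0=\lceil C_L\log^4(eN)\rceil,\qquad
\nu_0=\lceil C_\nu N\log^6(eN)\rceil,\qquad
S_0=\lceil C_SN\log^8(eN)\rceil,\\
B_0=e^{C_B\log(eN)\log\log(e^2N)},\quad
L_\Delta=\lceil C_L\lambda\rceil,\quad
\nu_\Delta=\lceil C_\nu N_*^{1/2}\lambda^{c_\nu}\rceil,\quad
B_\Delta=e^{C_B\lambda^2}.
\end{gather*}

\begin{theorem}[Two-stage rate]
\label{thm:main}
Suppose \eqref{eq:window} and Assumptions~\ref{as:offset} and~\ref{as:pooled}
hold, and let $1\leq n_\ell\leq n$ and $0<\delta\leq1/2$. With probability at
least $1-2\delta$,
\[
\calR_\ell(\widehat s_\ell)\leq
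C\lambda^c\bigl(\bar\kappa n^{-\alpha_0}+n_\ell^{-\alpha_\Delta}\bigr)
+C\lambda^2\log(1/\delta)\Bigl(\frac{\bar\kappa}{n}+\frac1{n_\ell}\Bigr).
\]
In particular,
$\calR_\ell(\widehat s_\ell)\leq C\polylog(n/\delta)
[\bar\kappa n^{-2s_0/(2s_0+d)}+n_\ell^{-\alpha_\Delta}]$.
If $\Delta_\ell=0$ and $\calG_\ell=\{0\}$, the terms in $n_\ell$ are absent.
\end{theorem}
\noindent\emph{Proof idea.} We apply Theorem~\ref{thm:oracle} once per stage,
with the approximants below. Up to logarithms, the two classes have entropies
$N$ and $N_*$ (Appendix~\ref{app:main}).

Theorem~\ref{thm:main} contains Theorem~2 of \citet{yang2026}. That theorem
assumes in addition that $p_0$ is bounded above, that $p_0$ is $C^\infty$ on a
boundary collar, and that $n_\ell\geq C\log n$.

\subsection{Approximation of the offset and the pooled score}

\begin{proposition}[Offset approximant]
\label{prop:offset}
Under \eqref{eq:window} and Assumption~\ref{as:offset}, some
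$g^\circ\in\calG_\ell$ satisfies
$\sup_{Q_n}|g^\circ-\Delta_\ell|^2\leq C\lambda^cn_\ell^{-\alpha_\Delta}$.
\end{proposition}
\noindent\emph{Proof idea.} Each constituent is close to a trigonometric
polynomial with $O(N_*)$ terms. We arrange its coefficients in a matrix with
$O(N_*^{1/2})$ rows and columns (Appendix~\ref{app:offset}).

The pooled stage rests on the following comparison, which needs no smoothness
and allows $\widetilde p$ to change sign.

\begin{proposition}[Stability of clipped scores]
\label{prop:stability}
Let $X_0\sim p_0$ and $\widetilde p=(1+w)p_0$, where $\E w(X_0)^2<\infty$.
For $\eta>0$, put
\[
F(x,t)=\frac{\nabla P_t\widetilde p(x)}{\max\{P_t\widetilde p(x),\eta/2\}}.
\]
Then, at every time $t$,
\[
\int_{\{p_t\geq\eta\}}|\Pi F-\Pi s|^2p_t\dd x\leq40K_n(t)^2\,\E w(X_0)^2.
\]
\end{proposition}
\noindent\emph{Proof idea.} Jensen's inequality bounds both expressions in
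\eqref{eq:bayes}. Where the first is small, the quotient is stable. Where it is
large, it dominates the clipped error (Appendix~\ref{app:pooled}).

\begin{proposition}[Pooled approximant]
\label{prop:pooled}
Under \eqref{eq:window} and Assumption~\ref{as:pooled},
$\inf_{f\in\calF_n}\calR(f)\leq C\lambda^2n^{-\alpha_0}$.
\end{proposition}
\noindent\emph{Proof idea.} We take for $\widetilde p$ a sparse spline
approximation of $p_0$ in $L^2$. The field $F$ is then an explicit formula in
one-dimensional Gaussian integrals, which a network can evaluate
(Appendix~\ref{app:pooled}).

\section{Conclusion}

The two-stage rate follows from $L^2$ approximation of the pooled density,
trigonometric approximation of the offset, and a finite union bound. No
regularity estimate for the pooled score is needed.

\paragraph{Limitations.}
We have not optimized the logarithmic factors. As in the original theorem, the
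estimator is an exact empirical minimizer, the density is bounded below on its
support, and the structure of the offset is assumed. We do not revisit the
small-time regularity or total-variation results of \citet{yang2026}.

\appendix

\section{Classical approximation results}
\label{app:inputs}

\begin{fact}[{Jackson's theorem; \citealp[Section~5.3]{timan1963}}]
\label{fact:jackson}
Let $g\in C^q(\R^K)$ be $2\pi$-periodic in each variable. For every integer
$D\geq1$, some real trigonometric polynomial with frequencies in
$\{-D,\dots,D\}^K$ is uniformly within $C_{q,K}\|g\|_{C^q}D^{-q}$ of $g$.
\end{fact}

Fix a spline order greater than $s_0+1$. Divide $[-1,1]^d$ into $2^{kd}$ equal
cubes. Let $(\psi_{k,j})_j$ be the tensor-product B-splines on this uniform
grid, normalized to sum to $2^{kd/2}$ and restricted to $[-1,1]^d$. There are
$O(2^{kd})$ of them. Each is nonnegative, is supported on $O(1)$ cells and is a
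polynomial of fixed degree on each cell. Each cell lies in $O(1)$ supports.

\begin{fact}[{B-spline expansion; \citealp[Section~5]{devore1988}}]
\label{fact:spline}
Every $f\in B^{s_0}_{p,\theta}([-1,1]^d)$ has an $L^p$-convergent expansion
$f=\sum_{k\geq0}\sum_jb_{k,j}\psi_{k,j}$ whose coefficient vectors
$b_k=(b_{k,j})_j$ satisfy
\[
\|b_k\|_p\leq C\|f\|_{B^{s_0}_{p,\theta}}\,2^{-k(s_0+d/2-d/p)}.
\]
\end{fact}

\section{Proof of the oracle inequality}
\label{app:oracle}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\emph{The loss.}
Let $\mathcal H$ be the space of $\R^d$-valued functions of $(z,t)$ that are
square-integrable for $\varphi(z)\dd z\dd t$ on $\R^d\times[\Tmin,\Tmax]$. Put
$f^{x_0}(z,t)=f(m_tx_0+\sigma_tz,t)$ and $\xi(z,t)=-z/\sigma_t$, so that
$D_f(x_0)=\|f^{x_0}-\xi\|_{\mathcal H}^2$. By \eqref{eq:Lambda}, both $\xi$
and $f^{x_0}$ have norm at most $\sqrt\Lambda$ when $f$ is clipped. For clipped
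$f$ and $f'$, the triangle inequality therefore gives $0\leq D_f\leq4\Lambda$
and
\begin{equation}
|D_f(x_0)-D_{f'}(x_0)|\leq4\sqrt\Lambda\,\|(f-f')^{x_0}\|_{\mathcal H}
\leq4\Lambda\sup|f-f'|.
\label{eq:loss}
\end{equation}
Fix $f^\circ\in\calF$ with
$\calR(f^\circ)\leq\inf_{\calF}\calR+\Lambda/m$, and let
$W_f=D_f(X_0)-D_{f^\circ}(X_0)$. The denoising identity and the first
inequality in \eqref{eq:loss} give, respectively,
\[
\E W_f=\calR(f)-\calR(f^\circ),\qquad
\E W_f^2\leq16\Lambda\|f-f^\circ\|^2\leq32\Lambda\{\calR(f)+\calR(f^\circ)\}.
\]

\emph{The union bound.}
Take $\vartheta=1/(64\Lambda)$. Since $e^{-y}\leq1-y+y^2$ for $|y|\leq1$,
\[
\E e^{-\vartheta W_f}\leq
\exp\bigl(-\tfrac\vartheta2\{\calR(f)-3\calR(f^\circ)\}\bigr).
\]
Choose a $1/m$-net of $\calF$ of size $\calN=\calN(1/m,\calF)$. After applying
$\Pi$, its elements are clipped. Write $\overline W_f$ for the sample mean of
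$W_f$. By Markov's inequality and a union bound, with probability at least
$1-\delta$ every $f$ in the net satisfies
\[
\calR(f)\leq3\calR(f^\circ)+2\overline W_f+\frac{128\Lambda}{m}\log\frac{\calN}{\delta}.
\]
Take $f$ within $1/m$ of $\widehat f$. Since $\overline W_{\widehat f}\leq0$,
\eqref{eq:loss} gives $\overline W_f\leq4\Lambda/m$. It also gives
$\calR(\widehat f)\leq\calR(f)+4\Lambda/m$. Together with the choice of
$f^\circ$, these steps add $15\Lambda/m$, and $15\leq22\log(1/\delta)$.
\end{proof}

The next lemma handles clipping and spatial tails for both stages.

\begin{lemma}[Localization]
\label{lem:local}
Let $p_0$ be any density supported on $[-1,1]^d$, and let
$G=\{(x,t)\in Q_n:p_t(x)\geq n^{-2}\}$. Every field $f$ satisfies
\[
\calR(\Pi f)\leq2\|(\Pi f-\Pi s)\one_G\|^2+C\Lambda/n.
\]
\end{lemma}

\begin{proof}
We have $\calR(\Pi f)\leq2\|\Pi f-\Pi s\|^2+2\|\Pi s-s\|^2$. Outside $G$, use
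$|\Pi f-\Pi s|\leq2K_n(t)$ and
\[
\Pp\{(X_t,t)\notin G\}\leq
\Pp\{\max_i|Z_i|>C_R\sqrt{\log n}\}+(2R_n)^dn^{-2}\leq C/n.
\]
For the second term, the squared distance to the clipping ball is convex, and
this ball contains the cube $[-C_n/\sigma_t,C_n/\sigma_t]^d$. The denoising
identity and Jensen's inequality give
\[
\E|(s-\Pi s)(X_t,t)|^2\leq\frac d{\sigma_t^2}\E(|Z_1|-C_n)_+^2
\leq\frac d{\sigma_t^2}e^{-C_n^2/2}\leq\frac{K_n(t)^2}{n}.
\]
Integrating in time completes the proof.
\end{proof}

\section{Networks for elementary functions}
\label{app:blocks}

A quantity is \emph{moderate} if its absolute value is at most $n^C$. A
\emph{box} is a product of a fixed number of closed intervals with moderate
endpoints. The \emph{size} of a network counts its units and nonzero
coefficients. The identity $u=u_+-(-u)_+$ carries a value through a layer at
constant cost. We use it to chain networks, to run them in parallel, and to
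pad them to a prescribed depth.

\begin{definition}[Cheap functions]
A function on a box is \emph{cheap} if its supremum and Lipschitz constant are
moderate and, for every $A>0$, it is uniformly within $n^{-A}$ of a ReLU
network of depth $O(\lambda)$ and size $O(\lambda^4)$ with moderate
coefficients. The constants in these network bounds may depend on $A$.
\end{definition}

Affine maps with moderate coefficients are cheap, and so are clamps to boxes.
A fixed number of cheap functions can be combined into a tuple or composed,
and the result is cheap. For a composition, clamp the inner network to the box
of the outer function. The inner error is multiplied by a moderate Lipschitz
constant, which a larger $A$ absorbs.

\begin{lemma}[Elementary functions]
\label{lem:cheap}
The following functions are cheap.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The product $(u,v)\mapsto uv$, on any box.
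\item A real function $g$ on $[u_0-r,u_0+r]$ that extends holomorphically to
a neighborhood of the disc $|z-u_0|\leq2r$, provided $u_0$, $r$, $1/r$ and the
maximum of $|g|$ on the disc are moderate. Here size $O(\lambda^3)$ suffices.
\item The power $u^\gamma$ on $[n^{-C},n^C]$, for fixed $\gamma\in\R$.
\item The functions $\cos u$, $\sin u$ and
$\Psi_j(u)=\int_0^uz^j\varphi(z)\dd z$, for a fixed integer $j\geq0$, on any
interval with moderate endpoints.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $b=\lceil\lambda\rceil$ and $\omega(u)=u(1-u)$ on $[0,1]$. Let $I$
and $T$ be piecewise linear with knots $j/b$, with $I(j/b)=\omega(j/b)$ and
$T(j/b)=j\bmod2$. Between consecutive knots one checks that
\[
\omega=I+b^{-2}\,\omega\circ T.
\]
Iterating $J$ times and dropping the remainder leaves an error of at most
$b^{-2J}$. Each iteration takes two layers and $O(b)$ coefficients of
magnitude $O(b)$. Now rescale and use $4uv=(u+v)^2-(u-v)^2$. This computes a
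product within $n^{-A}$ in depth $O(\lambda/\log b)$ and size $O(\lambda^2)$.

(ii) By Cauchy's estimates, $g$ has a moderate Lipschitz constant, and the
$i$th Taylor coefficient of $y\mapsto g(u_0+ry)$ is at most $n^C2^{-i}$ in
absolute value. We may thus truncate the series at degree $k=O(\lambda)$ on
$[-1,1]$. Compute $y^2,\dots,y^k$ in $\lceil\log_2k\rceil=O(\log b)$ rounds,
each power as the product of two earlier ones, clamped to $[-1,1]$. The error
in any power is at most $k$ times that of one multiplication. By the bounds in
(i), the depth is $O(\lambda)$ and the size is $O(\lambda^3)$.

(iii) Enlarge the interval to $[2^{-J},2^J]$ with $J=O(\lambda)$, and let
$u_j$ be $u$ clamped to $[2^j,2^{j+1}]$. Then
$u^\gamma=2^{-J\gamma}+\sum_{j=-J}^{J-1}(u_j^\gamma-2^{j\gamma})$, and (ii)
applies to each summand.

(iv) Take $|u|\leq2^J$ with $J=O(\lambda)$. Apply $u\mapsto|u|$, followed by
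$u\mapsto|u-2^j|$ for $j=J-1,\dots,1$. These maps preserve $\cos(\pi u)$ and
bring $u$ into $[0,2]$, where (ii) applies. The sine is a shifted cosine.
Finally, clamping $u$ to $[-r,r]$, with $r$ a large multiple of
$\sqrt\lambda$, changes $\Psi_j(u)$ by at most $n^{-A}/2$. On $|z|\leq2r$ we
have $|\Psi_j(z)|\leq(2r)^{j+1}e^{2r^2}$, which is moderate, so (ii) applies.
\end{proof}

\section{Construction of the offset network}
\label{app:offset}

\begin{proof}[Proof of Proposition~\ref{prop:offset}]
\emph{One constituent.}
Choose $1\leq r\leq C\lambda$ larger than $R_n$, $\Tmax$ and the supremum of
every constituent in absolute value. Let $g$ be a constituent of type $(q,K)$,
and put $M=\lceil n_\ell^{1/(4q+2K)}\rceil$. By the definition of
$\alpha_\Delta$,
\[
M^K\leq2^KN_*^{1/2},\qquad M^{-2q}\leq n_\ell^{-\alpha_\Delta/2}.
\]
Multiply $g(ry)$ by a fixed smooth cutoff that equals one on $[-1,1]^K$ and is
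supported in $(-\pi,\pi)^K$. The periodic extension has $C^q$ norm
$O(\lambda^q)$. Fact~\ref{fact:jackson} with $D=M^2$ gives a real
trigonometric polynomial $\sum_k\zeta_ke^{\mathrm ik\cdot y}$ within
$C\lambda^qM^{-2q}$ of $g(ry)$ on $[-1,1]^K$. Its coefficients are bounded by
its supremum, which is $O(\lambda^q)$.

Set $\zeta_k=0$ outside $\{-M^2,\dots,M^2\}^K$. Dividing each frequency by $M$
with remainder gives
\[
\sum_k\zeta_ke^{\mathrm ik\cdot y}
=\sum_{j\in\{-M,\dots,M\}^K}e^{\mathrm iMj\cdot y}
\Biggl(\sum_{j'\in\{0,\dots,M-1\}^K}\zeta_{Mj+j'}\,e^{\mathrm ij'\cdot y}\Biggr).
\]
We evaluate the right side, keeping real and imaginary parts separately. First
compute the $O(M^K)$ exponentials in parallel by Lemma~\ref{lem:cheap}(iv).
Next form all the inner sums with one dense affine layer. Then compute the
$O(M^K)$ products by Lemma~\ref{lem:cheap}(i) and add them. All values and all
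error amplification factors are moderate, so the total error can be made at
most $1/n$. We obtain a network $\widetilde g$ of depth $O(\lambda)$ and width
$O(N_*^{1/2}\lambda^4)$, with moderate coefficients, such that
\[
\sup_{[-r,r]^K}|\widetilde g-g|\leq C\lambda^qn_\ell^{-\alpha_\Delta/2}.
\]

\emph{Composition.}
Replace each constituent $g$ by $\widetilde g$, with its inputs clamped to
$[-r,r]^K$. On $Q_n$ the exact input vector $v$ lies in this cube, so clamping
does not increase the input error. If $\widetilde v$ is the clamped approximate
input, then
\[
|\widetilde g(\widetilde v)-g(v)|\leq
C\lambda^qn_\ell^{-\alpha_\Delta/2}+C|\widetilde v-v|.
\]
The number of constituents is bounded. By induction on the depth, the composed
network, multiplied by $a_n$, is within
$C\lambda^cn_\ell^{-\alpha_\Delta/2}$ of $\Delta_\ell$ on $Q_n$. It fits the
budgets $L_\Delta,\nu_\Delta,B_\Delta$. On $Q_n$, the map $c_n$ is the identity
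and $\Gamma$ does not increase the error.
\end{proof}

\section{Approximation of the pooled score}
\label{app:pooled}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
Fix $t$, and put $U=P_t(wp_0)/p_t$ and $V=\nabla P_t(wp_0)/p_t$. By
\eqref{eq:bayes}, Jensen's inequality and the independence of $Z$ and $X_0$,
\begin{equation}
\int U^2p_t\leq\E w(X_0)^2,\qquad
\int|V|^2p_t\leq\frac d{\sigma_t^2}\E w(X_0)^2\leq K_n(t)^2\,\E w(X_0)^2.
\label{eq:jensen}
\end{equation}
We claim that, wherever $p_t\geq\eta$,
\begin{equation}
|\Pi F-\Pi s|\leq2|V|+4K_n(t)|U|.
\label{eq:pointwise}
\end{equation}
If $|U|>1/2$, this holds because the clipping ball has diameter $2K_n(t)$.
If $|U|\leq1/2$, then $P_t\widetilde p=(1+U)p_t\geq\eta/2$. Hence
$F=\rho(s+V)$, where $\rho=1/(1+U)$ satisfies $0<\rho\leq2$ and
$|\rho-1|\leq2|U|$. Since $\Pi_t$ is $1$-Lipschitz,
$|\Pi_tF-\Pi_t(\rho s)|\leq2|V|$. Also, $\Pi_t(\rho s)$ is $\Pi_ts$ times a
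number between $1$ and $\rho$, so
$|\Pi_t(\rho s)-\Pi_ts|\leq2K_n(t)|U|$. This proves \eqref{eq:pointwise}.
Its square is at most $8|V|^2+32K_n(t)^2U^2$, and \eqref{eq:jensen} finishes
the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pooled}]
\emph{A sparse spline.}
Expand $p_0$ by Fact~\ref{fact:spline}. If $p>2$, H\"older's inequality gives
the same coefficient bound with $p$ replaced by $2$. We may therefore assume
\[
p\leq2,\qquad \|b_k\|_2\leq\|b_k\|_p\leq C2^{-k\gamma},\qquad
\gamma=s_0-d(1/p-1/2)>0.
\]
The supports at one level have bounded overlap, so the $L^2$ norm of any
partial sum at that level is at most $C$ times the Euclidean norm of its
coefficients. In particular, the expansion converges in $L^2$.

Let $\widetilde p$ keep the $N$ coefficients of largest absolute value at each
level $k\leq k_*=\lceil s_0\log_2N/(d\gamma)\rceil$. Such a level loses nothing
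unless $2^{kd}\geq cN$. Its discarded coefficients are each at most
$N^{-1/p}\|b_k\|_p$ in absolute value, so their Euclidean norm is at most
$N^{1/2-1/p}\|b_k\|_p$. Consequently
\[
\|\widetilde p-p_0\|_{L^2}\leq
CN^{1/2-1/p}\sum_{k:\,2^{kd}\geq cN}2^{-k\gamma}+C2^{-k_*\gamma}
\leq CN^{-s_0/d}.
\]
Both functions vanish outside the cube, and $p_0$ is bounded below on it. Thus
$\widetilde p=(1+w)p_0$ with $\E w(X_0)^2\leq CN^{-2s_0/d}\leq Cn^{-\alpha_0}$.
Apply Proposition~\ref{prop:stability} with $\eta=n^{-2}$ and integrate in
time. For the set $G$ of Lemma~\ref{lem:local},
\begin{equation}
\|(\Pi F-\Pi s)\one_G\|^2\leq C\Lambda n^{-\alpha_0}.
\label{eq:F}
\end{equation}

\emph{An explicit formula.}
The function $\widetilde p$ is a linear combination, with moderate
coefficients, of $O(N\lambda)$ functions $\phi$, each a monomial of bounded
degree restricted to a grid cell. For such a $\phi$, the function $P_t\phi$
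and its first spatial derivatives are products of $d$ one-dimensional factors.
Substituting $z=(x_i-m_tu)/\sigma_t$, the factor belonging to
$u^k\one_{[u_0,u_1]}(u)$ is
\begin{equation}
\frac1{m_t}\int_{(x_i-m_tu_1)/\sigma_t}^{(x_i-m_tu_0)/\sigma_t}
\Bigl(\frac{x_i-\sigma_tz}{m_t}\Bigr)^k
\Bigl(-\frac z{\sigma_t}\Bigr)^\epsilon\varphi(z)\dd z,
\label{eq:factor}
\end{equation}
where $\epsilon=1$ in the differentiated coordinate and $\epsilon=0$ otherwise.

The derivatives of $\tau(t)=\int_0^t\beta_u\dd u$ share one bound. By Taylor's
theorem, $\tau$ agrees on $[0,\Tmax]$ with an entire function bounded by
$Ce^{|z|}$. Since $\Tmax\asymp\lambda$, Lemma~\ref{lem:cheap}(ii) applies to
$\tau$, and also to the exponential on $[-C\lambda,C\lambda]$. Hence
$m_t^{\pm1}=e^{\mp\tau(t)}$ are cheap on $[\Tmin,\Tmax]$. So are
$\sigma_t^{\pm1}=(1-m_t^2)^{\pm1/2}$, by part~(iii) and
$\sigma_t^2\geq cn^{-\kappa_0}$. After expanding the $k$th power,
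\eqref{eq:factor} is built from these four functions, $x_i$ and the $\Psi_j$ by
a bounded number of sums, products and compositions. Therefore $P_t\phi$ and
$\nabla P_t\phi$ are cheap on $Q_n$, with constants independent of $\phi$.

\emph{The network.}
Run these $O(N\lambda)$ networks in parallel and take their linear combination.
This computes $(P_t\widetilde p,\nabla P_t\widetilde p)$ within any prescribed
$n^{-A}$. Follow it by a network for the cheap map
$(u,v)\mapsto v/\max\{u,n^{-2}/2\}$. The result is a network $f$ with
$|f-F|\leq1/n$ on $Q_n$, depth $O(\lambda)$, size $O(N\lambda^5)$ and moderate
coefficients. Since $\log(eN)\asymp\lambda$, it fits the budgets
$L_0,\nu_0,S_0,B_0$. Lemma~\ref{lem:local} and \eqref{eq:F} now give
\[
\calR\bigl(\Pi(f\circ c_n)\bigr)\leq C\Lambda(n^{-\alpha_0}+1/n)
\leq C\lambda^2n^{-\alpha_0}.\qedhere
\]
\end{proof}

\section{Combination of the two stages}
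\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Entropy.}
We use the usual rounding argument~\citep[cf.][Lemma~5]{schmidthieber2020}.
Take a network in $\Phi(L,\nu,S,B)$ with input coordinates bounded by
$r=\max\{R_n,\Tmax\}$, and change every coefficient by at most $\eta$.
Replacing one layer at a time shows that the output changes by at most $H\eta$,
where
\[
H=\sqrt d\,(L+1)(r+1)\{(\nu+d+2)(B+1)\}^{L+1}.
\]
Round the coefficients toward zero on a grid of mesh $1/(nH)$. If there are
$P=O(L\nu^2)$ coefficient positions, this produces a $1/n$-net with at most
$\{(P+1)(2nHB+1)\}^{\min\{S,P\}}$ elements. For both classes in
\eqref{eq:classes}, $L$, $\log\nu$ and $\log B$ are at most $C\lambda^c$, and
the output maps are $1$-Lipschitz. Hence
\[
\log\calN(1/n,\calF_n)\leq C\lambda^cN,\qquad
\log\calN(1/n,\calG_\ell)\leq C\lambda^cN_*.
\]

\emph{Pooled stage.}
We have $N/n\leq2n^{-\alpha_0}$. By Theorem~\ref{thm:oracle} and
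Proposition~\ref{prop:pooled}, with probability at least $1-\delta$,
\begin{equation}
\calR(\widehat s)\leq C\lambda^cn^{-\alpha_0}+C\lambda^2\log(1/\delta)/n.
\label{eq:stage1}
\end{equation}
Since $P_t$ preserves inequalities, $p_{t,\ell}\leq\bar\kappa p_t$, and so
$\|\widehat s-s\|_\ell^2\leq\bar\kappa\calR(\widehat s)$. If $\Delta_\ell=0$
and $\calG_\ell=\{0\}$, then $\widehat s_\ell=\widehat s$ and the proof is
complete.

\emph{Target stage.}
Condition on the pooled sample. The target sample remains i.i.d., and
$\{\Pi(\widehat s+g):g\in\calG_\ell\}$ is a fixed clipped class whose covering
numbers are at most those of $\calG_\ell$. By overlap, $p_{0,\ell}$ is
supported on the cube, so Lemma~\ref{lem:local} applies to it. Take $g^\circ$
from Proposition~\ref{prop:offset} and write
$\widehat s+g^\circ-s_\ell=(\widehat s-s)+(g^\circ-\Delta_\ell)$. Then
\[
\calR_\ell\bigl(\Pi(\widehat s+g^\circ)\bigr)
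\leq4\bar\kappa\calR(\widehat s)+4\Tmax\sup_{Q_n}|g^\circ-\Delta_\ell|^2+C\Lambda/n
\leq4\bar\kappa\calR(\widehat s)+C\lambda^cn_\ell^{-\alpha_\Delta}.
\]
Apply Theorem~\ref{thm:oracle} to $p_{0,\ell}$ with $m=n_\ell\leq n$, and use
$N_*/n_\ell\leq2n_\ell^{-\alpha_\Delta}$. With conditional probability at least
$1-\delta$,
\[
\calR_\ell(\widehat s_\ell)\leq12\bar\kappa\calR(\widehat s)
+C\lambda^cn_\ell^{-\alpha_\Delta}+C\lambda^2\log(1/\delta)/n_\ell.
\]
This bound and \eqref{eq:stage1} hold together with probability at least
$1-2\delta$, which proves the theorem.
\end{proof}

\end{document}
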